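# Optimal Subquartic Sampling for Quantum-Inspired Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classical cost of estimating $c^Tf(A)b$ from sampling and query access to a symmetric matrix $A$ with $\|A\|\le1$ and to unit vectors $b,c$. Predictions in ridge and kernel regression have this form, and the task is a standard benchmark for quantum machine learning. For fixed $f$ and fixed accuracy, quantum algorithms make about $\|A\|_F$ queries and the best classical algorithms make about $\|A\|_F^4$. We determine the classical exponent. First, we give an entrywise sampling algorithm that runs in time $\tilde O(\|A\|_F^{4-2/\lceil d/2\rceil})$, where $d$ is the approximate degree of $f$. Second, we prove a matching lower bound against adaptive algorithms, for every continuous $f$ and every accuracy other than the thresholds at which the exponent jumps. Third, when $f$ is a polynomial, the bounds also match in their dependence on the accuracy. The quantum speedup for a fixed prediction problem is therefore never quartic: its exponent is one of $2,\,3,\,10/3,\,7/2,\dots$

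## 1 Introduction

Given a data matrix $A$ and a vector of labels $b$, many learning methods apply a function $f$ to the spectrum of $A$ and predict a number of the form $c^Tf(A)b$. Kernel ridge regression uses $f(x)=1/(x+\lambda)$. Principal component methods use a smoothed threshold.

We are interested in matrices that are too large to read, but are stored so that entries can be looked up and rows can be sampled by their squared norms. Normalize so that $\|A\|\le1$, and let $k$ bound $\|A\|_F^2$. With such storage a quantum computer estimates the prediction using about $\sqrt k$ queries, whatever the dimension. The best classical algorithm uses about $k^2$. Whether this fourth power is necessary decides how much a quantum computer can offer for these problems.

We show that it is not necessary, and we find the correct exponent. Fix $f$ and the accuracy $\varepsilon$. Let $d\ge1$ be the least degree of a polynomial that approximates $f$ within $\varepsilon$, and let $t=\lceil d/2\rceil$. Unless $\varepsilon$ is a threshold at which $t$ changes, the classical complexity is
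$$\tilde\Theta\big(k^{2-1/t}\big).$$

The algorithm represents each vector $A^\ell b$ by a pool of very sparse random vectors. To multiply by $A$, it examines many rows coarsely and a few rows precisely. The pools alternate between a large and a small size, which is why the exponent changes only at every second degree.

## 2 Choice of Output and Related Work

A sublinear algorithm cannot write down $y=f(A)b$. It can be asked to *sample* an index $i$ with probability proportional to $y_i^2$, or to *estimate* an overlap $c^Ty$. We study estimation, since a prediction is an overlap. Bakshi and Tang [BT24] use the same task to compare classical and quantum algorithms. The choice matters, because a random vector can be far from $y$ in norm and still be accurate in each fixed direction.

The quantum algorithms go back to Kerenidis and Prakash [KP17], and are unified by the singular value transformation of Gilyén, Su, Low and Wiebe [GSLW19]. Tang [Tan19] showed that classical sampling matches the algorithm of [KP17] up to a polynomial. Chia et al. [CGL+22] extended this to bounded polynomials of degree $d$, in time $\tilde O(d^{22}k^3/\varepsilon^6)$. Bakshi and Tang reduced the time to $\tilde O(d^{11}k^2/\varepsilon^2)$ by combining an iterative method with entrywise sparsification. Both algorithms approximate $y$ in norm before computing the overlap.

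Mande and Shao [MaS25] proved $\tilde\Omega(k)$ lower bounds for regression and related tasks. They asked whether the lower bounds or the algorithms can be improved. Chakrabarti, Herman, Kim and Ozgul [CHKO26] study sampling from the output at fixed condition number and accuracy, and show that there the quartic gap is tight. Our results show that estimation behaves differently. We know of no earlier algorithm that breaks $k^2$ for general matrices at every fixed degree.

Our proofs use several earlier ideas. Repeated sparsification of an iterate appears in [LW17]. Bravyi, Gosset, Grier and Schaeffer [BGGS21] use it to simulate quantum query algorithms, tolerating noise of large norm as we do. Allocating entry samples to rows so as to equalize the rows' error terms is a device of Achlioptas, Karnin and Liberty [AKL13]. Estimating many quantities coarsely and few precisely is the principle of precision sampling [AKO11].

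For the lower bound, the passage from approximate degree to a tridiagonal matrix is due to Montanaro and Shao [MoS24], who study sparse matrices. Bansal and Sinha [BS21] combine interpolation and integration by parts with Fourier bounds for decision trees. Our expansion over walks is a version of the representation of Brydges, Fröhlich and Spencer [BFS82]. Lemma A.1 is a variant of the Fourier growth bounds of [Tal20, SSW21], proved by a martingale induction in the style of [GTW21].

## 3 Our Approach

We track the variance of an estimate in its worst direction, and ignore its total variance.

**Definition 3.1.** A *$(v,s)$-sketch* of a vector $x$ consists of identically distributed, possibly dependent, random vectors $\zeta_1,\dots,\zeta_s$. Each is stored as a list of (index, value) pairs, where values with the same index add. With $\bar\zeta=\frac1s\sum_l\zeta_l$, we require:

1. $\mathbb E\zeta_1=x$, and the list of $\zeta_1$ has expected length at most 3.
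2. $\mathbb E\,\zeta_1\zeta_1^T\preceq vI$.
3. $\operatorname{Cov}(\bar\zeta)\preceq (v/s)I$.

For a unit vector $b$, let $\zeta_l=e_j/b_j$ with probability $b_j^2$, independently for each $l$. This is a $(1,s)$-sketch of $b$.

Suppose we hold a $(v,s)$-sketch of $x$ with $s\le k$, and we want a sketch of $y=Ax$. Let $a_i$ be the Euclidean norm of row $i$. Reading about $g\le s$ entries of that row estimates $y_i$ with variance $O(va_i^2/g)$. If the row is selected at rate $(s/g)(a_i^2/k)$ and rescaled to be unbiased, its coordinate has variance of order
$$\frac ks\Big(\frac{g\,y_i^2}{a_i^2}+v\Big).$$
A large $g$ makes the output sparse, and a small $g$ makes the variance small. So we want $g\approx\min\{s,\,va_i^2/y_i^2\}$. This depends on the unknown $y_i$, and we find it by a doubling test.

The result is a sketch of size $s'\le k$ with parameter $O(vk/s)$, at cost $\tilde O(ss')$. Alternating between the sizes $k$ and $s$ costs $\tilde O(sk)$ per step. After $2t$ steps the variance is $O(k^{t-1}/s^t)$, so $s\approx k^{1-1/t}$ suffices.

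For the lower bound we hide a chain of vectors in a random sign matrix, and let the answer depend on an angle between the two ends of the chain. The derivative of any algorithm's acceptance probability in this angle is a sum over walks of length $2t-1$. A set of $q$ entries contains at most $(2q)^t$ such walks, and this count produces the same exponent.

## 4 Approximate Degree and Statement of Results

We write $A_i$ for row $i$ of $A$, and $a_i=\|A_i\|$. Let $\mathcal I\subseteq[-1,1]$ be a closed interval of positive length. For continuous $f:\mathcal I\to\mathbb R$, let
$$\Delta_d(f)=\min_{\deg p\le d}\ \max_{x\in\mathcal I}|f(x)-p(x)|.$$

**Definition 4.1.** An *instance* is a real symmetric matrix $A$ with spectrum in $\mathcal I$ and $\|A\|_F^2\le k$, together with unit vectors $b,c$. A *query* names one of the vectors $b$, $c$, $A_i$ or $(a_i)_i$. It returns a requested entry of that vector, or its norm, or an index drawn with probability proportional to the squared entries. We write $Q(f,\varepsilon,k)$ for the least number of queries with which a randomized algorithm estimates $c^Tf(A)b$ within $\varepsilon$, with probability $2/3$, on all instances of all dimensions.

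In the algorithm, $k$ and $s$ are powers of two, $h=\min\{s,k\}=2^J$, and $R=\Theta(\log 2k)$ is odd. Every call uses fresh randomness.

> **Algorithm 1: From sketches of $x$ to a sketch of $Ax$**
>
> **Input:** $R+1$ independent $(v,s)$-sketches of $x$ (one *main* sketch and $R$ *pilots*), and a size $s'$.
>
> Build each of $s'$ output lists as follows. For $j=0,\dots,J$, repeat $h/2^j$ times:
>
> 1. Draw row $i$ with probability $a_i^2/k$. With the remaining probability, skip this repetition.
> 2. Run $\mathrm{Level}(i)$, abandoning it as soon as its value is known to exceed $j$.
> 3. If the value is $j$, append index $i$ with value $\dfrac{2^jk}{h\,a_i^2}\,\mathrm{Probe}(\text{main},i,2^j)$.
>
> **$\mathrm{Probe}(\zeta,i,g)$:** Return the average of $\langle A_i,\zeta_l\rangle$ over $g$ independent uniform indices $l\in[s]$.
>
> **$\mathrm{Level}(i)$:** For $j=0,\dots,J-1$, take the median of $\mathrm{Probe}(\zeta,i,2^j)$ over the pilots $\zeta$. Return the first $j$ at which its absolute value exceeds $4a_i\sqrt{v/2^j}$. If there is none, return $J$.

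Our main theorem says that iterating this step is optimal for every continuous function.

**Theorem 4.2.** Let $f$ be continuous on $\mathcal I$, let $t\ge1$ be an integer, and suppose $\Delta_{2t}(f)<\varepsilon<\Delta_{2t-2}(f)$. For all sufficiently large $k$,
$$\Omega\big((k/\log k)^{2-1/t}\big)\ \le\ Q(f,\varepsilon,k)\ \le\ O\big(k^{2-1/t}\log^{2t+1}k\big).$$
The constants depend only on $f,\mathcal I,\varepsilon$. The upper bound also holds for running time, with unit-cost arithmetic.

If $\varepsilon\ge\Delta_0(f)$, the problem reduces to the inner product $c^Tb$ and $A$ plays no role. Since $\Delta_d(f)\to0$, the theorem covers every other accuracy except the thresholds $\Delta_{2t}(f)$ themselves.

For polynomials we also obtain the dependence on $\varepsilon$. In the next two theorems $\mathcal I=[-1,1]$, the polynomial $p$ has degree $d\ge1$, $t=\lceil d/2\rceil$, and the constants depend only on $p$.

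**Theorem 4.3.** For $k\ge2$ and $0<\varepsilon\le1$, one can estimate $c^Tp(A)b$ within $\varepsilon$, with probability $2/3$, in time
$$O\Big(\big(k^{2-1/t}\varepsilon^{-2/t}+k\varepsilon^{-2}\big)\log^{d+1}k\Big).$$

**Theorem 4.4.** For all sufficiently large $k$ and sufficiently small $\varepsilon$,
$$Q(p,\varepsilon,k)=\Omega\Big(\big(k^{2-1/t}\varepsilon^{-2/t}+k\varepsilon^{-2}\big)\big/\log^2(k/\varepsilon)\Big).$$

**Corollary 4.5.** Let $f$ be odd on $[-1,1]$. The bounds of Theorem 4.2 also hold when $f$ is applied to the singular values of a rectangular matrix $M$ with $\|M\|\le1$ and $\|M\|_F^2\le k$, given queries to both $M$ and $M^T$.

The table compares the bounds for a fixed polynomial, without logarithmic factors.

| Citation | Kind of bound | Cost of estimating $c^Tp(A)b$ |
|---|---|---|
| [CGL+22] | upper | $k^3/\varepsilon^6$ |
| [BT24] | upper | $k^2/\varepsilon^2$ |
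| This paper | upper and lower | $k^{2-1/t}/\varepsilon^{2/t}+k/\varepsilon^2$ |

Our overhead is exponential in the degree, so [BT24] remains preferable when the degree grows quickly with $k$. For rectangular matrices we use column norms as well as row norms. The linear-time preprocessing allowed in [BT24] can supply both.

## 5 Proof of Theorem 4.3

We analyze one multiplication and then iterate it.

**Lemma 5.1.** Let $\|x\|\le1$, $v\ge1$ and $s'\le\max\{s,k\}$. Algorithm 1 returns a $(103\,vk/h,\ s')$-sketch of $Ax$ in expected time $O(s'h\log^2 2k)$.

*Proof.* Put $y=Ax$. Then $\|y\|\le1$ and $|y_i|\le a_i$. Zero rows are never drawn, and we ignore them.

*Probes.* Let $Y=\mathrm{Probe}(\zeta,i,g)$ with $g\le s$. Given the sketch, $Y$ has mean $\langle A_i,\bar\zeta\rangle$. By Definition 3.1 and the law of total variance,
$$\mathbb EY=y_i,\qquad \operatorname{Var}Y\le\frac{va_i^2}{s}+\frac{va_i^2}{g}\le\frac{2va_i^2}{g}.\tag{1}$$

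*Levels.* Let $\sigma_j=a_i\sqrt{v/2^j}$. By (1) and Chebyshev's inequality, a probe of length $2^j$ misses $y_i$ by more than $3\sigma_j$ with probability at most $2/9$. The pilots are independent. So, for a suitable $R=O(\log2k)$, all $J$ medians are within their bounds $3\sigma_j$ with probability at least $1-1/h$.

Let $L$ be the value of $\mathrm{Level}(i)$. On that event two facts hold.

- If $L>0$, the test at $L-1$ did not fire. Hence $|y_i|\le7\sigma_{L-1}$, that is, $2^Ly_i^2\le98va_i^2$. This last inequality also holds when $L=0$.
- If $L<J$, the test at $L$ fired. Hence $|y_i|\ge\sigma_L$, and so $a_i^22^{-L}\le y_i^2$. If $L=J$, then $a_i^22^{-L}=a_i^2/h$.

Off the event we still have $2^Ly_i^2\le ha_i^2$ and $a_i^22^{-L}\le a_i^2$. Therefore
$$y_i^2\,\mathbb E\,2^{L}\le99\,va_i^2,\qquad a_i^2\,\mathbb E\,2^{-L}\le y_i^2+2a_i^2/h.\tag{2}$$

*Mean and length.* Condition on all the input sketches. The repetitions of steps 1–3 are then independent. Let $\pi_{ij}$ be the conditional probability that $\mathrm{Level}(i)=j$. It depends only on the pilots, and $\sum_j\pi_{ij}=1$. Coordinate $i$ of an output vector $\zeta'$ has conditional mean
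$$\sum_j\frac h{2^j}\cdot\frac{a_i^2}k\,\pi_{ij}\cdot\frac{2^jk}{ha_i^2}\langle A_i,\bar\zeta\rangle=\langle A_i,\bar\zeta\rangle,$$
where $\bar\zeta$ is the average of the main sketch. Thus $\mathbb E\zeta'=y$. By (2), the expected length of its list is
$$\sum_{i,j}\frac h{2^j}\frac{a_i^2}k\,\mathbb E\pi_{ij}\le\frac hk\Big(\|y\|^2+\frac{2k}h\Big)\le3.$$

*Variance.* Let $\Sigma$ be the conditional covariance of $\zeta'$. Each repetition contributes a vector with at most one nonzero entry, so its second moment matrix is diagonal. The sum of these diagonal matrices dominates $\Sigma$. The pilots are independent of the main sketch. So by (1) and (2), entry $i$ of that sum has expectation at most
$$\sum_j\frac{2^jk}{ha_i^2}\,\mathbb E\pi_{ij}\Big(y_i^2+\frac{2va_i^2}{2^j}\Big)\le\frac{101\,vk}h.$$
Hence $\mathbb E\Sigma\preceq(101vk/h)I$. The outputs are conditionally i.i.d. with mean $A\bar\zeta$, and $\|A\|\le1$. It follows that
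$$\mathbb E\,\zeta'\zeta'^T=\mathbb E\Sigma+A\operatorname{Cov}(\bar\zeta)A+yy^T\preceq\frac{103\,vk}hI,$$
$$\operatorname{Cov}(\bar\zeta')=\frac{\mathbb E\Sigma}{s'}+A\operatorname{Cov}(\bar\zeta)A\preceq\Big(\frac{101\,vk}{hs'}+\frac vs\Big)I\preceq\frac{102\,vk}{hs'}I.$$
The last step uses $s'\le\max\{s,k\}=sk/h$.

*Time.* Charge each repetition for every probe it could make, whether or not it makes it. A probe of length $g$ takes expected time $O(g)$, so a repetition at level $j$ takes expected time $O(R2^j)$. The total is $O(s'hR(J+1))$. ∎

*Proof of Theorem 4.3.* Round $k$ up to a power of two, and let $s$ be a power of two. Set $s_\ell=\max\{s,k\}$ for even $\ell$, and $s_\ell=s$ for odd $\ell$.

Start from $(1,s_0)$-sketches of $b$. Build a $(v_{\ell+1},s_{\ell+1})$-sketch of $A^{\ell+1}b$ by applying Lemma 5.1 to $R+1$ sketches of $A^\ell b$, each built independently in the same way. Every application has $s'h=sk$. So a sketch of $A^\ell b$ with $\ell\le d$ takes expected time $O(sk\log^{d+1}k)$.

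If $s\ge k$, then $h=k$ at every step and $v_\ell/s_\ell=103^\ell/s$. If $s<k$, the factor $k/h$ alternates between $1$ and $k/s$, and
$$\frac{v_\ell}{s_\ell}=\frac{103^\ell}k\Big(\frac ks\Big)^{\lceil\ell/2\rceil}.$$
In both cases, for $\ell\le d$,
$$v_\ell/s_\ell\le103^d\max\{1/s,\ k^{t-1}/s^t\}.$$

Write $p(x)=\sum_\ell p_\ell x^\ell$. Output $\sum_\ell p_\ell\,c^T\bar\zeta^{(\ell)}$, where the $\zeta^{(\ell)}$ are independent sketches of the vectors $A^\ell b$. This estimate is unbiased. For a suitable $s=O(k^{1-1/t}\varepsilon^{-2/t}+\varepsilon^{-2})$, its variance is at most $\varepsilon^2/10$. Stop the algorithm at ten times the bound on its expected running time. By the inequalities of Chebyshev and Markov, it succeeds with probability at least $0.8$. ∎

## 6 Proof of Theorems 4.2 and 4.4

Both lower bounds use one family of random matrices. Fix $d\ge1$ and a symmetric tridiagonal matrix $T$, indexed by $0,\dots,d$, with $\|T\|\le1$. Fix also a bias $0<\theta\le1/8$, an integer $n\ge2$ and an angle $\alpha$. We write $C_d$ for constants that depend only on $d$.

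Split $N=(d+1)n$ indices into layers $V_0,\dots,V_d$ of size $n$. Call the indices outside $V_0\cup V_d$ *interior*. Give each index a vector $u_i\in\mathbb R^2$:

- On $V_0$, let $u_i=(1,0)$.
- On $V_d$, let $u_i=(\cos\alpha,\sin\alpha)$.
- For interior $i$, draw $u_i$ independently and uniformly from the disc of radius 2, so that $\mathbb E\,u_iu_i^T=I_2$.

For $i\in V_\ell$ and $j\in V_{\ell'}$, put $\gamma_{ij}=T_{\ell\ell'}$. Call $\{i,j\}$ an *edge* if $i\ne j$ and $\gamma_{ij}\ne0$. Given $u$, draw independent signs $X_{ij}=X_{ji}$ on the edges, with means
$$\mu_{ij}=\theta\,\gamma_{ij}\langle u_i,u_j\rangle\in[-\tfrac12,\tfrac12].$$
Set all other entries of $X$ to zero, and let $B=X/(\theta n)$. Let $b$ and $c$ be the normalized indicator vectors of $V_0$ and $V_d$.

We have $\|B\|_F^2\le(d+1)^2/\theta^2$. The magnitudes of the entries of $B$ are fixed in advance. So for $A=x_0I+B$ with a known $x_0$, norm and sampling queries reveal nothing, and an entry query reveals at most one sign.

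The first lemma shows that the answer depends on $\alpha$.

**Lemma 6.1.** With probability at least $0.99$, there is a symmetric $S$ with $\|S\|\le\|T\|$ and $\|B-S\|\le C_d/(\theta\sqrt n)$ such that
$$c^Tg(S)b=\cos\alpha\cdot g(T)_{d0}$$
for every polynomial $g$ of degree at most $d$. If $\alpha\in\{0,\pi\}$, the identity holds for every continuous $g$.

*Proof.* Let $U$ be the block diagonal matrix whose $\ell$-th block is the $n\times2$ matrix with rows $u_i/\sqrt n$, $i\in V_\ell$. Then $\mathbb E[B\mid u]$ agrees with $U(T\otimes I_2)U^T$ except on the diagonal, where they differ by at most $4/n$.

A symmetric $N\times N$ matrix whose upper entries are independent, centered and bounded by 2 has norm $O(\sqrt N)$ with probability $0.995$ [Ver18, §4.4]. On this event $\|B-\mathbb E[B\mid u]\|\le C_d/(\theta\sqrt n)$.

By Chebyshev's inequality, with probability $0.995$ each interior block of $U$ has Gram matrix within $C_d/\sqrt n$ of $I_2$. Replace these blocks by their polar factors to obtain $\tilde U$, so that $\|U-\tilde U\|\le C_d/\sqrt n$. Then $\Pi=\tilde U^T\tilde U$ is a block diagonal projection. It is the identity on the interior blocks. It projects onto $(1,0)$ in block $0$ and onto $(\cos\alpha,\sin\alpha)$ in block $d$. The matrix $S=\tilde U(T\otimes I_2)\tilde U^T$ satisfies both norm bounds.

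Let $z_0=e_0\otimes(1,0)$ and $z_d=e_d\otimes(\cos\alpha,\sin\alpha)$. Then $b=\tilde Uz_0$ and $c=\tilde Uz_d$, so
$$c^TS^\ell b=z_d^T\big(\Pi(T\otimes I_2)\Pi\big)^\ell z_0.$$
For $\ell<d$, both this quantity and $(T^\ell)_{d0}$ vanish. For $\ell=d$, only the path $0,1,\dots,d$ contributes, and it gives $\cos\alpha\,(T^d)_{d0}$. If $\alpha\in\{0,\pi\}$, then $\Pi$ is the identity on the invariant subspace $\mathbb R^{d+1}\otimes(1,0)$. The identity then holds for every power, and hence for every continuous $g$. ∎

The second lemma shows that an algorithm with few queries hardly notices $\alpha$.

**Lemma 6.2.** Suppose an algorithm adaptively reads at most $q$ signs of $X$, and let $\Psi(\alpha)$ be its acceptance probability. For every integer $t\ge1$ with $2t-1\le d$,
$$|\Psi'(\alpha)|\le C_d\,(\theta^2\log N)^{t-1/2}\,q^{t/2}.$$

*Proof.* We may assume that the algorithm is deterministic and $q\ge1$. Let $\Phi(\mu)$ be its acceptance probability when the signs are independent with means $\mu$. This is a multilinear polynomial, and $\Psi(\alpha)=\mathbb E_u\Phi(\mu)$. Write $\partial_{ij}$ for the derivative in $\mu_{ij}$.

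Let $w=(-\sin\alpha,\cos\alpha)$, and let $\nabla_i$ be the derivative with respect to $u_i$ in direction $w$. For any polynomial $G$ in $\mu$,
$$\nabla_iG=\theta\sum_{j:\ \{i,j\}\text{ an edge}}\gamma_{ij}\langle w,u_j\rangle\,\partial_{ij}G.\tag{3}$$

For interior $i$, put $\tau_i=2-\|u_i\|^2/2\in[0,2]$. This function vanishes on the boundary of the disc, and $\nabla_i\tau_i=-\langle w,u_i\rangle$. Integrating by parts in $u_i$ gives, for every integer $r\ge0$,
$$\mathbb E_{u_i}\Big[\langle w,u_i\rangle\frac{\tau_i^r}{r!}\,G\Big]=\mathbb E_{u_i}\Big[\frac{\tau_i^{r+1}}{(r+1)!}\,\nabla_iG\Big].\tag{4}$$

We claim that for $1\le m\le d$,
$$\Psi'(\alpha)=\theta^m\,\mathbb E_u\sum_P\gamma_P\,\tau_P\,\langle w,u_{i_m}\rangle\,\partial_P\Phi(\mu).\tag{5}$$
The sum is over walks $P=(i_0,\dots,i_m)$ along edges, with $i_0\in V_d$ and $i_1,\dots,i_{m-1}$ interior. Here $\gamma_P$ and $\partial_P$ are the products of the $\gamma_{ij}$ and of the $\partial_{ij}$ along the walk. Also $\tau_P=\prod_i\tau_i^{r_i}/r_i!$, where $r_i$ counts the occurrences of $i$ among $i_1,\dots,i_{m-1}$.

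Since $\Psi'(\alpha)=\sum_{i\in V_d}\mathbb E_u\nabla_i\Phi$, the case $m=1$ follows from (3). Suppose (5) holds for some $m<d$. A step changes the layer by at most one, so $i_m\notin V_0$. If $i_m\in V_d$, the term vanishes, because $w$ is orthogonal to $u_{i_m}$. So we may take $i_m$ to be interior. Apply (4) at $i=i_m$ with $G=\partial_P\Phi$, and then apply (3). This extends the walk by one step and gives (5) for $m+1$.

Now take $m=2t-1$ and fix $u$. Walks that repeat an edge contribute nothing, since $\Phi$ is multilinear. Group the other walks by their edge sets $F$. The sum in (5) becomes $\sum_F\kappa_F\,\partial_F\Phi(\mu)$, with $|F|=m$ and $|\kappa_F|\le C_d$.

A walk of length $2t-1$ is determined by its $t$ odd-numbered steps, viewed as oriented edges. Hence any set of $q$ edges contains at most $(2q)^t$ of the sets $F$. Lemma A.1 now bounds the sum by $C_d(\log N)^{m/2}q^{t/2}$, for every $u$. ∎

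The third lemma chooses $T$ to fit $f$. The construction follows the idea of [MoS24].

**Lemma 6.3.** If $\Delta_{d-1}(f)>0$, there is a symmetric tridiagonal $T^*$, indexed by $0,\dots,d$, with spectrum in $\mathcal I$ and $|f(T^*)_{d0}|=\Delta_{d-1}(f)$. If also $\mathcal I=[-1,1]$, both $f$ and $d$ are odd, and $\Delta_d(f)<\Delta_{d-1}(f)$, then $T^*$ can be taken to have zero diagonal.

*Proof.* Let $p^*$ be the best approximation to $f$ of degree at most $d-1$. By Chebyshev's alternation theorem, there are points $x_0<\dots<x_d$ at which $f-p^*$ equals $\pm\Delta_{d-1}(f)$ with alternating signs. Give $x_i$ probability proportional to $1/\prod_{j\ne i}|x_i-x_j|$. Let $\varphi_0=1,\varphi_1,\dots,\varphi_d$ be the orthonormal polynomials of this measure.

A $d$-th divided difference annihilates polynomials of lower degree. So the function $x_i\mapsto(-1)^i$ is orthogonal to them. It has norm one, so it equals $\pm\varphi_d$. Let $T^*$ be the matrix of multiplication by $x$ in the basis $(\varphi_\ell)$. It is symmetric and tridiagonal, its eigenvalues are the $x_i$, and
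$$f(T^*)_{d0}=\langle\varphi_d,f\rangle=\langle\varphi_d,f-p^*\rangle=\pm\Delta_{d-1}(f).$$

For the second claim, $p^*$ is odd by uniqueness. Group the points where $|f-p^*|$ is maximal into maximal runs of constant sign. There are exactly $d+1$ runs, since one more would make $p^*$ optimal for degree $d$. Reflection about $0$ reverses the order of the runs, and their number is even. So the $x_i$ can be chosen symmetrically. Each $\varphi_\ell$ is then even or odd, and $T^*_{\ell\ell}=\langle\varphi_\ell,x\varphi_\ell\rangle=0$. ∎

*Proof of Theorem 4.2.* For the upper bound, apply Theorem 4.3 to the best approximation of degree at most $2t$, with accuracy $\min\{1,\varepsilon-\Delta_{2t}(f)\}$.

For the lower bound, write $\mathcal I=[x_0-\delta,x_0+\delta]$ and $g(x)=f(x_0+x)$. Take $T^*$ from Lemma 6.3 with $d=2t-1$. Let $T=(1-\beta)(T^*-x_0I)$, where $\beta>0$ is small enough that $|g(T)_{d0}|>\varepsilon$.

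Choose $0<\eta\le\beta\delta$ so that $\|g(B)-g(S)\|<|g(T)_{d0}|-\varepsilon$ whenever $B,S$ are symmetric, have norm at most $\delta$, and satisfy $\|B-S\|\le\eta$. Such an $\eta$ exists independently of the dimension, because $g$ is a uniform limit of polynomials.

Take $n=\Theta(\theta^{-2})$ large enough that Lemma 6.1 gives $\|B-S\|\le\eta$. Let $A=x_0I+B$. Then $\|A\|_F^2\le N+(d+1)^2/\theta^2=O(\theta^{-2})$, which is at most $k$ for a suitable $\theta=\Theta(k^{-1/2})$.

Let $\alpha\in\{0,\pi\}$. With probability $0.99$, the spectrum of $A$ lies in $\mathcal I$, and $c^Tf(A)b$ has absolute value above $\varepsilon$ and the sign of $\cos\alpha\cdot g(T)_{d0}$. Take a $q$-query estimator, cut it off after $q$ queries on invalid inputs, and accept when its output is positive. Then
$$|\Psi(0)-\Psi(\pi)|\ge2\cdot\tfrac23\cdot0.99-1>0.3.$$
Lemma 6.2 gives $q^{t/2}=\Omega\big((k/\log k)^{t-1/2}\big)$, which is the stated bound. ∎

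*Proof of Theorem 4.4.* Let $T$ have zero diagonal, with $1/4$ on the two adjacent diagonals. Then $\|T\|\le1/2$, and $\rho=p(T)_{d0}=p_d4^{-d}$ is nonzero. For $\varepsilon\le|\rho|/2$, choose $\alpha_\pm\in[0,\pi]$ with $\cos\alpha_\pm=\pm2\varepsilon/\rho$. These angles differ by $O(\varepsilon)$.

Take $A=B$, $\theta=(d+1)/\sqrt k$, and $n=\Theta(k/\varepsilon^2)$ with a large constant. By Lemma 6.1, with probability $0.99$ we have $\|A\|\le1$ and $|c^Tp(A)b\mp2\varepsilon|<\varepsilon$. As before, the sign of the estimate gives $|\Psi(\alpha_+)-\Psi(\alpha_-)|>0.3$. For each $1\le t'\le t$, Lemma 6.2 yields
$$q=\Omega\Big(\big(k/\log(k/\varepsilon)\big)^{2-1/t'}\varepsilon^{-2/t'}\Big).$$
The cases $t'=t$ and $t'=1$ prove the theorem. ∎

*Proof of Corollary 4.5.* For odd $f$, the singular value transform of $M$ is an off-diagonal block of $f(A)$, where $A=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. This gives the upper bound.

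For the lower bound, oddness gives $\Delta_{2t-1}(f)=\Delta_{2t}(f)<\Delta_{2t-2}(f)$. So the second part of Lemma 6.3 applies. The hard matrix in the proof of Theorem 4.2 then joins even layers only to odd layers. It therefore has the displayed form, with $b$ and $c$ on opposite sides. ∎

## 7 Examples

**Kernel ridge regression.** Let $A$ be positive semidefinite, so $\mathcal I=[0,1]$, and let $f(x)=\lambda/(x+\lambda)$. By a formula of Chebyshev [Akh56], for $a>1$ the best degree-$d$ approximation to $1/(a-y)$ on $[-1,1]$ has error $(a-\sqrt{a^2-1})^d/(a^2-1)$. Substituting $y=1-2x$ and $a=1+2\lambda$ gives
$$\Delta_d(f)=\frac{(\sqrt{1+\lambda}-\sqrt\lambda)^{2d}}{2+2\lambda}.$$
So the exponent is explicit for every $\lambda$. For $\lambda=1/8$ we have $\Delta_d(f)=\frac49\,2^{-d}$, and Theorem 4.2 gives the following costs, up to logarithms.

| Accuracy $\varepsilon$ | $(\frac19,\frac49)$ | $(\frac1{36},\frac19)$ | $(\frac1{144},\frac1{36})$ | $(\frac1{576},\frac1{144})$ |
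|---|---|---|---|---|
| Classical cost | $k$ | $k^{3/2}$ | $k^{5/3}$ | $k^{7/4}$ |

**Ridge regression.** The prediction $c^T(M^TM+\lambda I)^{-1}M^Tb$ corresponds to the odd function $f(x)=x/(x^2+\lambda)$, so Corollary 4.5 applies. For fixed $\lambda$ and $\varepsilon$, the exponent of $\|M\|_F$ is strictly below 4. Since $f$ is not a polynomial, the exponent tends to 4 as $\varepsilon\to0$.

**The quantum speedup.** In the setting of Theorem 4.2, a quantum algorithm with the data structure of [KP17] makes $O(\sqrt k)$ queries, up to logarithmic factors [GSLW19].

This is optimal on our instances, where each memory cell depends on at most one sign of $X$. Fix $u$ and give the signs the means $z\mu/(4\theta)$, for $z\in[-1,1]$. The acceptance probability of a $q$-query quantum algorithm is a polynomial in $z$ of degree at most $2q$ [BBC+01], with values in $[0,1]$. By Bernstein's inequality for polynomials, its values at $z=0$ and $z=4\theta$ differ by $O(q\theta)$. The value at $z=0$ does not depend on $\alpha$, so $q=\Omega(\sqrt k)$.

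Up to logarithms, the classical query cost is therefore the quantum cost raised to the power $4-2/t$.

## References

[Akh56] N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.

[AKL13] D. Achlioptas, Z. Karnin, E. Liberty. Near-optimal entrywise sampling for data matrices. NIPS 2013.

[AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[BBC+01] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.

[BFS82] D. Brydges, J. Fröhlich, T. Spencer. The random walk representation of classical spin systems and correlation inequalities. Comm. Math. Phys., 1982.

[BGGS21] S. Bravyi, D. Gosset, D. Grier, L. Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963.

[BS21] N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021.

[BT24] A. Bakshi, E. Tang. An improved classical singular value transformation for quantum machine learning. SODA 2024. arXiv:2303.01492.

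[CGL+22] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. J. ACM, 2022.

[CHKO26] S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.

[GTW21] U. Girish, A. Tal, K. Wu. Fourier growth of parity decision trees. CCC 2021.

[KP17] I. Kerenidis, A. Prakash. Quantum recommendation systems. ITCS 2017.

[LW17] L.-H. Lim, J. Weare. Fast randomized iteration. SIAM Review, 2017.

[MaS25] N. S. Mande, C. Shao. Lower bounds for quantum-inspired classical algorithms via communication complexity. Quantum, 2025. arXiv:2402.15686.

[MoS24] A. Montanaro, C. Shao. Quantum and classical query complexities of functions of matrices. STOC 2024.

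[SSW21] A. Sherstov, A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. STOC 2021.

[Tal20] A. Tal. Towards optimal separations between quantum and randomized query complexities. FOCS 2020.

[Tan19] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Derivatives of Decision Trees

**Lemma A.1.** Consider a decision tree of depth $q$ on $D\ge2$ signs. Let $\Phi(\mu)$ be its acceptance probability when the signs are independent with means $\mu$. Let $\mathcal P$ be a family of $m$-element sets of variables, $m\ge1$. Suppose that any $q$ variables contain at most $\nu\ge1$ members of $\mathcal P$. If all $|\mu_e|\le1/2$ and all $|\kappa_F|\le1$, then
$$\Big|\sum_{F\in\mathcal P}\kappa_F\,\partial_F\Phi(\mu)\Big|\le2\,(40\,m\ln D)^{m/2}\sqrt\nu.$$

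*Proof.* We may assume that the tree reads exactly $q$ distinct variables $e_1,\dots,e_q$. Let $Q_r=\{e_1,\dots,e_r\}$. Put $Y_e=X_e/(1+\mu_eX_e)$, so that $\mathbb EY_e=0$ and $|Y_e|\le2$. Write $Y_F=\prod_{e\in F}Y_e$.

Differentiating the product measure gives $\partial_F\Phi(\mu)=\mathbb E[\mathbf 1_{\rm accept}Y_F]$. Given the transcript, the unread variables are independent and keep their original laws. So we may insert the indicator of $F\subseteq Q_q$ in this expectation.

For a set $G$ of at most $m$ variables, define
$$Z_G(r)=\sum_{F\in\mathcal P:\ G\subseteq F,\ F\setminus G\subseteq Q_r}\kappa_F\,Y_{F\setminus G},$$
and let $\nu_G(r)$ be the number of terms. It suffices to bound $\mathbb E|Z_\emptyset(q)|$.

Let $|G|<m$. Then $Z_G(0)=\nu_G(0)=0$, and neither quantity changes at a step with $e_r\in G$. At any other step,
$$Z_G(r)-Z_G(r-1)=Y_{e_r}Z_{G\cup e_r}(r-1),\qquad \nu_G(r)-\nu_G(r-1)=\nu_{G\cup e_r}(r-1).\tag{6}$$
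Let $W_G(r)$ be the sum of $Z_{G\cup e_l}(l-1)^2$ over the steps $l\le r$ with $e_l\notin G$. By Hoeffding's lemma, $\exp(\pm\lambda Z_G-2\lambda^2W_G)$ is a supermartingale for each $\lambda>0$. By the maximal inequality, with probability at least $1-2e^{-x}$,
$$|Z_G(r)|\le2\lambda W_G(r)+x/\lambda\quad\text{for all }r.\tag{7}$$

Set $x=5m\ln D$ and $\Lambda=8x$. Require (7) for every $G$ with $|G|<m$ and every
$$\lambda=\sqrt{x\big/\big(2\Lambda^{m-|G|-1}j\big)},\qquad j=1,\dots,D^m.$$
There are at most $D^m$ such sets $G$, so this fails with probability at most $2D^{-3m}$.

When it holds, we claim that $Z_G(r)^2\le\Lambda^{m-|G|}\nu_G(r)$ for all $G$ and $r$. We argue by downward induction on $|G|$. The case $|G|=m$ is immediate. For smaller $G$, the induction hypothesis and (6) give $W_G(r)\le\Lambda^{m-|G|-1}\nu_G(r)$. If $\nu_G(r)=0$, then $Z_G(r)=0$. Otherwise (7) with $j=\nu_G(r)$ gives $Z_G(r)^2\le8x\,\Lambda^{m-|G|-1}\nu_G(r)$, which proves the claim.

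So $|Z_\emptyset(q)|\le\Lambda^{m/2}\sqrt\nu$ outside the failure event. Always $|Z_\emptyset(q)|\le(2D)^m\le D^{2m}$, so the failure event adds at most $2D^{-m}\le1$ to the expectation. ∎
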